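# Capacity analysis of the basic forward-backward-splitting induced network: a square-root law for the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep-layer limit of the basic forward-backward-splitting (FBS) network has infinitely many learnable parameters. We ask how many samples it can fit when its matrices and thresholds are neither bounded nor penalized, and only the horizon $\tau$, the sum of the step sizes, is prescribed. For the $\ell^1$ regularizer, we show that fitting $J$ random labels on separated inputs requires a horizon of order $\sqrt J$, and that this order suffices under a mild width condition. Both statements hold up to logarithms and polynomial factors in the dimension. The first follows from a depth reduction theorem: whatever its parameters, the limit system can be replaced, to relative accuracy $\varepsilon$, by $O(\varepsilon^{-4})$ nonlinear layers. This also gives an excess risk bound of order $\sqrt\tau J^{-1/4}$ that involves neither the depth nor any norm of the parameters. These exponents are the best that hold in all dimensions. The upper bounds apply to every norm regularizer, but fail for the one-sided $\ell^1$ penalty.

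## 1. Introduction

In this paper, we study how much data the basic FBS-network of Lin and Wu [1, 2] can fit. This network unrolls the FBS algorithm, in the spirit of LISTA [3], and learns a matrix, a step size and a threshold in each layer. Lin and Wu identified its deep-layer limit as a differential inclusion. They also proved that the learning problems converge over compact sets of parameters, in parallel with the ResNet theory of [4]. Their training set is fixed, and in their experiment the training loss levels off as layers, and hence parameters, are added. This raises a question: *if infinitely many unconstrained layers share a fixed total step length, how many samples can they fit?*

The capacity of deep networks has been analyzed from several directions. Generalization bounds for unrolled thresholding networks were obtained in [5, 6, 7] in terms of the depth and the norms of the weights. For feed-forward networks, the bound in [8] involves the distances of the layers from reference matrices, and the depth-independent bound in [9] involves products of Frobenius or Schatten norms. For continuous-depth models, [10] assumes bounded weights that are Lipschitz in time, and [11] assumes a bounded flow-induced norm. Interpolation by neural ODEs and its cost were studied in [12, 13, 14]. In those models a short horizon can be compensated by large weights, so the horizon alone restricts nothing.

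However, none of these bounds is uniform over the class considered here, where the depth, the matrices and the thresholds are all unbounded. Lipschitz estimates for unrolled FBS schemes are available [15], but Lipschitz continuity alone gives a sample complexity that is exponential in the input dimension. To our knowledge, no better bound was known for this class. Our contributions are as follows.

- We prove that every limit system with a norm regularizer can be reduced to $O(\varepsilon^{-4})$ nonlinear layers, with a constant independent of its parameters (Theorem 3.4).
- We deduce that its memorization capacity is $O(\tau^2\log\tau)$, and that unpenalized training has excess risk $O(\sqrt\tau J^{-1/4})$ up to a logarithm. The constants are polynomial in the dimensions for the $\ell^1$ norm (Theorem 3.6).
- We construct limit systems that fit $J$ labels within a horizon of order $\sqrt J$, so that the exponents are optimal (Theorems 4.5 and 4.6, Corollary 4.7).
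- We show that the regularizer matters: with the one-sided $\ell^1$ penalty, $2^d$ labels can be fitted within horizon $O(d^4)$ (Proposition 4.8).

The rest of the paper is arranged as follows. Section 2 states the problems. Section 3 proves the upper bounds on the capacity, and Section 4 proves the lower bounds. Section 5 concludes. The cited results that we use are stated in the appendix.

## 2. Learning problems with a bounded horizon

### 2.1. The basic FBS-network and its deep-layer limit system

Let $b\in\mathbb R^m$ be an observation and $\mathcal R:\mathbb R^n\to\mathbb R$ a convex regularizer. The basic FBS-network with $N$ layers is

$$
u^k=x^k-s_kA_k^\top(A_kx^k-b),\qquad x^{k+1}=\operatorname{prox}_{a_k\mathcal R}(u^k),\qquad k=0,\dots,N-1, \tag{2.1}
$$

where $A_k\in\mathbb R^{m\times n}$ and $s_k,a_k\ge0$. In the notation of [2], $s_k=h_N\alpha^{N,k}$ and $a_k=s_k\lambda^{N,k}$. Its deep-layer limit system is

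$$
\dot x+\alpha A^\top(Ax-b)+\alpha\lambda\,\partial\mathcal R(x)\ni0\quad\text{a.e. on }[0,T],\qquad x(0)=x^0, \tag{2.2}
$$

where $A,\alpha,\lambda$ are essentially bounded functions of time and $\alpha,\lambda\ge0$.

The *horizon* is $\sum_ks_k$ for (2.1) and $\int_0^T\alpha$ for (2.2). We call a network *stable* if it obeys the classical step size rule $s_k\|A_k\|^2\le1$ in every layer. No such condition is imposed on (2.2).

The *reconstruction map* sends $b$ to $x^N$, or to $x(T)$, with $x^0=0$. We denote by $\mathcal F_\tau$ the set of reconstruction maps of all limit systems, and of all stable networks of any depth, whose horizon is at most $\tau$. Upper bounds for $\mathcal F_\tau$ thus apply to every admissible set for (2.2) on which $\int\alpha\le\tau$.

By Theorem A.1, the map of a limit system is a pointwise limit of maps of stable networks with the same horizon. We will therefore prove the upper bounds for networks and the lower bounds for limit systems. Each result then holds for both.

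### 2.2. The quantities to be analyzed and further notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^m$. The letters $C,c$ denote positive absolute constants that may change from line to line.

For samples $(b_j,y_j)\in\mathbb B\times\mathbb R^n$, the optimal unpenalized training error is

$$
\mathcal E_\tau=\inf_{F\in\mathcal F_\tau}\frac1J\sum_{j=1}^J|F(b_j)-y_j|^2 .
$$

Fix a unit vector $e\in\mathbb R^n$. *Sign labels* are labels $y_j=\sigma_je$ with $\sigma_j=\pm1$. They are *random* if the $\sigma_j$ are independent and uniform. The *capacity* $\operatorname{cap}(\tau)$ is the supremum of those $J$ for which some $J$ inputs in $\mathbb B$ give $\mathcal E_\tau=0$ for all sign labels.

We use two assumptions on the regularizer.

**(B1)** $\mathcal R$ is convex, $\min\mathcal R=\mathcal R(0)=0$, and all its subgradients have norm at most $M$.

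**(B2)** There is $\mu>0$ such that $\mathcal R(x)\ge\mu|x|$ for all $x$.

Assumption (B1) is the bounded-subgradient case of (A1)–(A3) in [2]. Every norm satisfies both assumptions. We put

$$
\kappa=M/\mu\ge1,\qquad D=\kappa^2n(n+m).
$$

For $\mathcal R=\|\cdot\|_1$ we have $\kappa=\sqrt n$, and all maps in $\mathcal F_\tau$ are odd. In this case the substitution $(x,A,\alpha,\lambda)\mapsto(\rho x,A/\rho,\rho^2\alpha,\lambda/\rho)$ also gives

$$
\rho\,\mathcal F_\tau=\mathcal F_{\rho^2\tau},\qquad\rho>0. \tag{2.3}
$$

## 3. Upper bounds on the capacity of the basic FBS-network and its deep-layer limit system

Throughout this section, (B1) and (B2) are in force.

### 3.1. Reduction of the depth

We begin with three lemmas. The first is an energy estimate in which the matrices do not appear.

**Lemma 3.1.** (Energy estimate) *In a stable network, each layer is nonexpansive in the state, and*

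$$
|u^k|^2\le|x^k|^2+s_k|b|^2,\qquad |x^{k+1}|^2+2\mu a_k|x^{k+1}|\le|u^k|^2. \tag{3.1}
$$

*Every $F\in\mathcal F_\tau$ is $\sqrt\tau$-Lipschitz and vanishes at $0$.*

*Proof.* Nonexpansiveness follows from $0\preceq s_kA_k^\top A_k\preceq I$ and the nonexpansiveness of proximal maps. With $r=A_kx^k-b$, stability gives

$$
|u^k|^2\le|x^k|^2-2s_k\langle r+b,r\rangle+s_k|r|^2=|x^k|^2+s_k|b|^2-s_k|r+b|^2 .
$$

Next, $u^k=x^{k+1}+a_kg$ with $g\in\partial\mathcal R(x^{k+1})$, and $\langle g,x^{k+1}\rangle\ge\mathcal R(x^{k+1})\ge\mu|x^{k+1}|$. Expanding $|u^k|^2$ proves the second inequality.

The gradient step is linear in $(x^k,b)$, so the first inequality also holds for the difference of two trajectories with different observations. This gives the Lipschitz bound, which passes to pointwise limits. ∎

The second lemma says that a large total threshold makes the network forget its earlier layers.

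**Lemma 3.2.** (Forgetting) *Consider a stable network of horizon at most $\tau$ with $\sum_{k\ge k_0}a_k\ge\Lambda>0$. Delete the layers before $k_0$ and start the remaining ones from $0$. For every $b\in\mathbb B$, the output changes by at most $\tau/(\mu\Lambda)$.*

*Proof.* Let $\tilde x^k$, $k\ge k_0$, be the new states. Summing (3.1) gives $\sum_{k\ge k_0}a_k|x^{k+1}|\le\tau/(2\mu)$, and the same bound holds for $\tilde x$. Since $|x^k-\tilde x^k|$ is nonincreasing in $k$,

$$
\Lambda|x^N-\tilde x^N|\le\sum_{k\ge k_0}a_k|x^{k+1}-\tilde x^{k+1}|\le\tau/\mu .\qquad∎
$$

The third lemma allows a small threshold to be rounded at random.

**Lemma 3.3.** (Random rounding) *Let $0<a<\theta$. Let $\hat a$ equal $\theta$ with probability $a/\theta$, and $0$ otherwise. Then, for all $u,\hat u\in\mathbb R^n$,*

$$
\mathbb E\,|\operatorname{prox}_{a\mathcal R}(u)-\operatorname{prox}_{\hat a\mathcal R}(\hat u)|^2\le|u-\hat u|^2+M^2a\theta .
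$$

*Proof.* Write $\operatorname{prox}_{a\mathcal R}(u)=u-ag$ and $\operatorname{prox}_{\theta\mathcal R}(\hat u)=\hat u-\theta\hat g$. Then $g$ and $\hat g$ are subgradients at these two points. Put $v=u-\hat u$ and $w=g-\hat g$. Monotonicity of $\partial\mathcal R$ gives

$$
\langle w,v\rangle\ge a|w|^2-(\theta-a)\langle w,\hat g\rangle .
$$

The variable $\hat a$ has mean $a$ and variance $a(\theta-a)$. Hence

$$
\begin{aligned}
\mathbb E|v-ag+\hat a\hat g|^2&=|v-aw|^2+a(\theta-a)|\hat g|^2\\
&\le|v|^2-a^2|w|^2+a(\theta-a)\big(2\langle w,\hat g\rangle+|\hat g|^2\big).
\end{aligned}
$$

The last bracket equals $|g|^2-|w|^2\le M^2$. ∎

Let $\mathcal G_{K,\tau}$ be the set of maps $b\mapsto z_K$ of the LISTA type

$$
z_0=0,\qquad z_i=\operatorname{prox}_{\theta_i\mathcal R}(U_iz_{i-1}+W_ib),\quad i=1,\dots,K,
$$

with $\|U_i\|\le1$, $\|W_i\|\le\sqrt\tau$ and $0\le\theta_i\le\sqrt\tau/\mu$.

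**Theorem 3.4.** (Depth reduction) *Let $0<\varepsilon\le1$ and $K=\lceil731\kappa^2\varepsilon^{-4}\rceil$. For every $F\in\mathcal F_\tau$ and every probability measure $P$ on $\mathbb B$, there is $G\in\mathcal G_{K,\tau}$ with*

$$
\|F-G\|_{L^2(P)}\le\varepsilon\sqrt\tau .
$$

*Proof.* By Theorem A.1 and dominated convergence, we may replace $F$ by the map of a stable network, at the price of an error $\varepsilon\sqrt\tau/3$. Set

$$
\Lambda=\frac{3\sqrt\tau}{\mu\varepsilon},\qquad\theta=\frac{\varepsilon^2\tau}{27M^2\Lambda}.
$$

**Step 1:** We delete the early layers. Let $k_0$ be the largest index with $\sum_{k\ge k_0}a_k\ge\Lambda$, or $k_0=0$ if there is none. By Lemma 3.2, deleting the layers before $k_0$ causes an error of at most $\varepsilon\sqrt\tau/3$. In either case, $\sum_{k>k_0}a_k<\Lambda$.

**Step 2:** We round the thresholds. For every $k>k_0$ with $0<a_k<\theta$, replace $a_k$ independently by $\hat a_k\in\{0,\theta\}$ as in Lemma 3.3. All other operations are unchanged and nonexpansive. Applying the lemma conditionally, layer by layer, shows that the expected squared $L^2(P)$ error is at most $M^2\theta\Lambda$. The expected number of nonzero thresholds after $k_0$ is

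$$
\sum_{k>k_0}\min\{1,a_k/\theta\}\le\Lambda/\theta .
$$

By Markov's inequality, some outcome has squared error at most $3M^2\theta\Lambda=\varepsilon^2\tau/9$, and has at most $3\Lambda/\theta=729\kappa^2\varepsilon^{-4}$ nonzero thresholds after $k_0$.

**Step 3:** We merge consecutive gradient steps. By (3.1), a composition of such steps has the form $Ux+Wb$ with $|Ux+Wb|^2\le|x|^2+\tau|b|^2$. Thus $\|U\|\le1$ and $\|W\|\le\sqrt\tau$. Counting layer $k_0$ and a final linear layer, we obtain at most $K$ layers, which we pad with identities.

For $b\in\mathbb B$, every argument of a proximal map has norm at most $\sqrt\tau$. By (B2), $\operatorname{prox}_{a\mathcal R}(u)=0$ whenever $|u|\le\mu a$. So capping the thresholds at $\sqrt\tau/\mu$ does not change the map on $\mathbb B$. Adding the three errors completes the proof. ∎

Step 2 is Maurey's sampling method [16] applied along the depth; compare [11] and stochastic depth [17]. Lemma 3.3 is close to the standard estimates for randomized incremental proximal methods [18]. Cutting a deep network at a place where little information passes is also the strategy of [9], where that place is a layer of nearly rank one. Here the energy estimate supplies the cut, so no norm of the parameters is needed.

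### 3.2. Metric entropy, memorization and generalization

Let $\mathcal N(\mathcal F,P,r)$ be the least number of closed $L^2(P)$ balls of radius $r$ that cover $\mathcal F$.

**Corollary 3.5.** (Metric entropy) *For every probability measure $P$ on $\mathbb B$ and every $0<\varepsilon\le1$,*

$$
\log\mathcal N(\mathcal F_\tau,P,\varepsilon\sqrt\tau)\le CD\varepsilon^{-4}\log(2\kappa/\varepsilon).
$$

*Proof.* Apply Theorem 3.4 with $\varepsilon/2$, and put $\eta=\varepsilon/(4K^2)$. Replace $U_i$, $W_i$ and $\theta_i$ by points of nets of their ranges, with accuracies $\eta$, $\eta\sqrt\tau$ and $\eta\sqrt\tau/M$. By the volume bound for nets, this leaves at most $(3\kappa/\eta)^{K(n^2+nm+1)}$ maps.

On $\mathbb B$ we have $|z_i|\le i\sqrt\tau$. Monotonicity of $\partial\mathcal R$ gives $|\operatorname{prox}_{\theta\mathcal R}(u)-\operatorname{prox}_{\theta'\mathcal R}(u)|\le M|\theta-\theta'|$. Each layer therefore adds an error of at most $(K+1)\eta\sqrt\tau$, which later layers do not increase. The total is at most $\varepsilon\sqrt\tau/2$. Taking the logarithm of the number of maps proves the claim. ∎

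**Theorem 3.6.** (Bounds that depend only on the horizon) *Put $\varrho_J=\big(D\log(2\kappa J)/J\big)^{1/4}$.*

1. *For $\tau\ge1$, $\operatorname{cap}(\tau)\le CD\tau^2\log(2\kappa\tau)$.*
2. *For any $J$ inputs in $\mathbb B$ with random sign labels, $\mathbb E\,\mathcal E_\tau\ge1-C\sqrt\tau\varrho_J$.*
3. *Let the samples be independent copies of $(b,y)\in\mathbb B\times\mathbb R^n$. Let the loss $\mathcal L(x;y)$ be continuous, and $L$-Lipschitz in $x$ on $\{|x|\le\sqrt\tau\}$, with $\mathcal L(0;y)$ integrable. If $\hat F$ minimizes the empirical loss over $\mathcal F_\tau$ up to $\eta$, then*

$$
\mathbb E\,\mathcal L(\hat F(b);y)-\inf_{F\in\mathcal F_\tau}\mathbb E\,\mathcal L(F(b);y)\le\eta+CL\sqrt\tau\varrho_J .
$$

*Assertion (3) remains true for every fixed nonempty subclass of $\mathcal F_\tau$.*

*Proof.* Let $P_J$ be the empirical measure of the inputs.

**Step 1:** We prove (1). By Theorem A.2, there are at least $e^{J/8}$ sign labelings whose mutual $L^2(P_J)$ distances exceed $1$. If they all lie in the closure of $\mathcal F_\tau$, then $\log\mathcal N(\mathcal F_\tau,P_J,1/2)\ge J/8$. Now apply Corollary 3.5 with $\varepsilon=1/(2\sqrt\tau)$.

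**Step 2:** Let $\phi_1,\dots,\phi_J$ be $1$-Lipschitz functions on $\{|x|\le\sqrt\tau\}$ that vanish at $0$. We claim that, for random signs,

$$
\mathbb E\sup_{F\in\mathcal F_\tau}\Big|\frac1J\sum_j\sigma_j\phi_j(F(b_j))\Big|\le C\sqrt\tau\varrho_J. \tag{3.2}
$$

This is trivial if $\varrho_J\ge1$. Otherwise, apply Theorem A.3 to the vectors $(\phi_j(F(b_j))/\sqrt\tau)_j$ with $a=\varrho_J$. Since $\varrho_J\ge1/J$, Corollary 3.5 bounds the left side of (3.2) by

$$
C\sqrt\tau\Big(\varrho_J+\varrho_J^2\int_{\varrho_J}^1\varepsilon^{-2}\,d\varepsilon\Big)\le C\sqrt\tau\varrho_J .
$$

**Step 3:** Assertion (2) follows from (3.2) and the inequality $|F(b_j)-\sigma_je|^2\ge1-2\sigma_j\langle F(b_j),e\rangle$.

For (3), subtract $\mathcal L(0;y)$ from the loss. This changes neither the minimizers nor the excess risk. The excess risk is at most $\eta$ plus twice the uniform deviation between the empirical and the expected loss. By symmetrization, the expected deviation is at most $2L$ times the expectation of the left side of (3.2), with $\phi_j=(\mathcal L(\cdot;y_j)-\mathcal L(0;y_j))/L$. ∎

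## 4. Lower bounds on the capacity of the deep-layer limit system

Except in Lemma 4.1(1)–(3) and Section 4.3, we now take $\mathcal R=\|\cdot\|_1$. We write $S_\theta$ for soft-thresholding at level $\theta$.

We will express $J$ labels as a sum of sign functions with total weight $V$ of order $\sqrt J$. The scaling (2.3) suggests that such a sum needs a horizon of order $V^2$. The main point of this section is that order $V$ is enough.

### 4.1. Operations that use little horizon

We say that a map $\Phi:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ has *cost* at most $\tau$ if the following holds. For every $\eta>0$ and every finite set of pairs $(x^0,b)$, some system (2.2) of horizon at most $\tau+\eta$ has $|x(T)-\Phi(x^0,b)|\le\eta$ on that set. A map of cost $0$ is *free*.

A pointwise limit of maps of cost at most $\tau$ has cost at most $\tau$. Costs add under composition in the state, because the flow of (2.2) is nonexpansive in $x^0$. We may take $\alpha\equiv1$ on an interval of any length, since a change of time returns us to $[0,T]$ with the same horizon.

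**Lemma 4.1.** (Elementary operations) *The first three statements hold for every $\mathcal R$ satisfying (B1).*

1. *Every orthogonal projection of the state is free.*
2. *Let $H$ be a proper subspace of $\mathbb R^n$, with orthogonal projection $\Pi_H$, and let $O$ be an orthogonal map of $H$. Then $x\mapsto O\Pi_Hx$ is free.*
3. *Let $W\in\mathbb R^{n\times m}$, and let $\Pi$ be the orthogonal projection onto its range. Then $(x,b)\mapsto(I-\Pi)x+Wb$ has cost at most $3\|W\|^2$.*
4. *For $\mathcal R=\|\cdot\|_1$, every $S_\theta$ is free.*

*Proof.* (1) Let $\nu\in\mathbb R^n$ and $w\in\mathbb R^m$ be unit vectors. Running $A=t^{-1}w\nu^\top$ and $\lambda=0$ for time $t$ gives

$$
x\mapsto x-(1-e^{-1/t})\big(\langle\nu,x\rangle-t\langle w,b\rangle\big)\nu .
$$

As $t\to0$, this tends to the projection onto $\nu^\perp$. Every orthogonal projection is a product of such projections.

(2) Take unit vectors $v\in H$ and $\nu\perp H$. After $\Pi_H$, project successively onto the hyperplanes with normals

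$$
\cos(\pi i/Q)\,\nu+\sin(\pi i/Q)\,v,\qquad i=1,\dots,Q.
$$

The product fixes $H\cap v^\perp$ and sends $v$ to $-\cos^Q(\pi/Q)\,v$. As $Q\to\infty$, it tends to the reflection of $H$ along $v$. Reflections generate the orthogonal group.

(3) Let $W=\sum_i\omega_ip_iq_i^\top$ be a singular value decomposition with $\omega_i>0$. Apply $I-\Pi$. Then run $A=\sum_i\beta_iq_ip_i^\top$ and $\lambda=0$ for time $t=3\|W\|^2$. The result is

$$
(I-\Pi)x+\sum_i\beta_i^{-1}(1-e^{-\beta_i^2t})\langle q_i,b\rangle p_i .
$$

The factor $\beta^{-1}(1-e^{-\beta^2t})$ tends to $0$ as $\beta\to0$, and it exceeds $\|W\|$ at $\beta=1/(2\|W\|)$. So $\beta_i$ can be chosen to make it equal to $\omega_i$.

(4) Run $A=0$ and $\lambda=\theta/t$ for an arbitrarily short time $t$. ∎

Part (2) is the familiar dragging of a vector by frequent projections, known from the quantum Zeno effect [19].

Let $r,l\ge1$ with $r+l<n$. We consider states $(p,z,0)\in\mathbb R^r\times\mathbb R^l\times\mathbb R^{n-r-l}$, and call $p$ the *buffer* and $z$ the *register*. The next lemma adds a sign function of the buffer to the register exactly, and at no cost.

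**Lemma 4.2.** (Writing to the register) *Let $w\in\mathbb R^r$ be a unit vector and let $v\in\mathbb R^l$. There is a free map that sends every state $(p,z,0)$ satisfying*

$$
|\langle w,p\rangle|\ge\sqrt{l+4}\,(|z|+3|v|) \tag{4.1}
$$

*to a state $(p',\,z+v\operatorname{sign}\langle w,p\rangle,\,0)$ with $|p'-p|\le3\sqrt{r+l}\,|v|$.*

*Proof.* Assume $v\ne0$. In $\mathbb R^{l+1}$, consider the unit vector $\nu=(2,1,\dots,1)/\sqrt{l+4}$. Let $\mathbf 1_\perp$ be the projection of $\mathbf 1=(1,\dots,1)$ onto $\nu^\perp$. Then $|\mathbf 1_\perp|^2=l/(l+4)\ge1/5$, so $\theta:=|v|/|\mathbf 1_\perp|\le3|v|$.

Choose a linear isometry $E$ of $\mathbb R^l$ onto $\nu^\perp$ with $Ev=-\theta\mathbf 1_\perp$. Let the rows of $B$ be an orthonormal basis of $w^\perp$. Then

$$
O(p,z)=\big(Bp,\ \langle w,p\rangle\nu+Ez\big)\in\mathbb R^{r-1}\times\mathbb R^{l+1}
$$

is an orthogonal map of $\mathbb R^{r+l}$. We apply $O^{-1}\circ S_\theta\circ O$, which is free by Lemma 4.1.

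By (4.1), every entry of $\langle w,p\rangle\nu+Ez$ has the sign $\chi=\operatorname{sign}\langle w,p\rangle$ and has modulus at least $\theta$. So $S_\theta$ shifts this block by exactly $-\chi\theta\mathbf 1$. The new register is $z-\chi\theta E^\top\mathbf 1=z+\chi v$. Finally, $S_\theta$ moves any point of $\mathbb R^{r+l}$ by at most $\theta\sqrt{r+l}$. ∎

Writing damages the buffer, but small damage does not change the signs. So the buffer only has to be reloaded occasionally. In the next statement, states are functions of $b$ on a finite set $\mathcal B$. A *transition* is a single map $\Phi$ that performs the stated change for all $b\in\mathcal B$.

**Proposition 4.3.** (Cost linear in the total weight) *Let $g:\mathcal B\to\mathbb R^r$, and let $f=\sum_iv_i\operatorname{sign}\langle w_i,g\rangle$ be a finite sum with*

$$
|w_i|=1,\qquad|\langle w_i,g\rangle|\ge\gamma>0\ \text{ on }\mathcal B,\qquad\sum_i|v_i|\le V .
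$$

*Let $z:\mathcal B\to\mathbb R^l$ satisfy $|z|,|z+f|\le Z$, where $0<Z\le V$. Put $\delta=6Z\sqrt{l+4}/\gamma$. Suppose that every reloading transition*

$$
(p,\zeta,0)\to(\delta g,\zeta,0),\qquad|\zeta|\le2Z,
$$

*can be performed at cost at most $\Gamma$. Then $(p,z,0)\to(0,z+f,0)$ can be performed at cost at most $4\sqrt{r+l}\,\Gamma V/Z$.*

*In particular, if $g(b)$ consists of the first $r$ entries of $b$, the cost is at most*

$$
C\,l\sqrt{r+l}\,ZV/\gamma^2 . \tag{4.2}
$$

*Proof.* Choose an integer $Q\ge3\sqrt{r+l}\,V/Z$. Run through the list of writes $(w_i,v_i/Q)$, and do so $Q$ times.

The bounds of Lemma 4.2 on the displacement of the buffer are each at most $Z$, and their sum is at most $3\sqrt{r+l}\,V$. Divide the writes into consecutive groups in which these bounds sum to a number in $[Z,2Z]$; the last group may have a smaller sum. There are at most $4\sqrt{r+l}\,V/Z$ groups. Reload the buffer before each group.

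We check by induction that every write adds the intended term. If all previous writes did, the register differs from a convex combination of $z$ and $z+f$ by at most $V/Q\le Z/3$. Its norm is therefore at most $2Z$, so reloading is allowed. Also $|p-\delta g|\le2Z\le\delta\gamma/2$. Hence $\langle w_i,p\rangle$ has the sign of $\langle w_i,g\rangle$, and

$$
|\langle w_i,p\rangle|\ge\delta\gamma/2=3Z\sqrt{l+4}.
$$

Since $3|v_i|/Q\le Z$, condition (4.1) holds, which completes the induction.

At the end, we erase the buffer by a projection. Only the reloads have a cost. For (4.2), Lemma 4.1(3) gives $\Gamma=3\delta^2$. ∎

### 4.2. Memorization within a horizon of order $\sqrt J$

For integers $d\ge1$ and $q\ge2$, we embed the grid $\{0,\dots,q-1\}^d$ in the unit ball of $\mathbb R^{d+1}$ by

$$
\iota(u)=\frac1{\sqrt2}\Big(\frac u{q\sqrt d},\,1\Big).
$$

The next lemma uses the classical passage from Fourier characters to threshold gates; see [20]. Total weight of order $\sqrt J$ also appears in memorization by two-layer networks [21].

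**Lemma 4.4.** (Sign expansion with a margin) *Let $f:\{0,\dots,q-1\}^d\to[-1,1]$ be supported on at most $J$ points. Then $f(u)=\sum_iv_i\operatorname{sign}\langle w_i,\iota(u)\rangle$ for finitely many unit vectors $w_i$, with*

$$
\sum_i|v_i|\le dq^2\sqrt J,\qquad|\langle w_i,\iota(u)\rangle|\ge\frac1{4dq^2}\quad\text{for all }i,u .
$$

*Proof.* Expand $f(u)=\sum_\xi\hat f(\xi)\exp(2\pi\mathrm i\,\xi\cdot u/q)$, where $\xi$ ranges over the grid. Parseval's identity gives $\sum|\hat f|^2\le Jq^{-d}$, so $\sum|\hat f|\le\sqrt J$. Taking real parts, we have $f(u)=\sum_\xi\phi_\xi(\xi\cdot u)$ with $|\phi_\xi|\le|\hat f(\xi)|$.

The integer $\xi\cdot u$ lies between $0$ and $H=d(q-1)^2$. Every function $\phi$ on $\{0,\dots,H\}$ satisfies

$$
\phi(s)=\frac{\phi(0)+\phi(H)}2\operatorname{sign}(s+\tfrac12)+\sum_{t=1}^H\frac{\phi(t)-\phi(t-1)}2\operatorname{sign}(s-t+\tfrac12).
$$

Since $H+1\le dq^2$, this gives the bound on the total weight.

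Finally, $\xi\cdot u-t+\frac12=\langle\omega,\iota(u)\rangle$ with $\omega=\sqrt2\,(q\sqrt d\,\xi,\ \frac12-t)$. This number has modulus at least $1/2$, and $0<|\omega|\le2dq^2$. Normalizing $\omega$ gives the margin. ∎

**Theorem 4.5.** (Memorization on a grid) *Let $m\ge d+1$ and $n\ge d+3$. Take $J$ distinct inputs $b_j=(\iota(u_j),0)\in\mathbb R^m$ and arbitrary labels $y_j\in[-1,1]\,e$. Then $\mathcal E_\tau=0$ whenever*

$$
\tau\ge Cd^4q^6\sqrt J .
$$

*Proof.* Extend the scalar labels by zero to the whole grid, and apply Lemma 4.4. Use (4.2) with $r=d+1$, $l=1$, $z=0$, $Z=1$, $V=dq^2\sqrt J$ and $\gamma=1/(4dq^2)$. The cost is at most $Cd^{7/2}q^6\sqrt J$. A free rotation then carries the register axis to $e$. ∎

We can now answer the question of the introduction for arbitrary separated inputs. The reduction to a grid uses random hyperplane hashing [22].

**Theorem 4.6.** (The square-root law) *Let $\varepsilon,\Delta\in(0,1]$. Let $b_1,\dots,b_J\in\mathbb R^m$ be unit vectors with $|b_i\pm b_j|\ge\Delta$ for $i\ne j$. Suppose that*

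$$
n\ge m+d+3,\qquad d=\lceil\pi\Delta^{-1}\log(16J/\varepsilon)\rceil .
$$

1. *If $\tau\ge Cn^9\varepsilon^{-2}\sqrt J$, then $\mathcal E_\tau\le\varepsilon$ for all sign labels.*
2. *If $\tau\le c\,\varepsilon^2\sqrt{J/(n^3\log(2nJ))}$, then $\mathbb E\,\mathcal E_\tau\ge1-\varepsilon$ for random sign labels.*

*Proof.* Assertion (2) is Theorem 3.6(2) with $D\le2n^3$. We prove (1) in three steps.

**Step 1:** We hash the inputs. Take independent uniform unit vectors $w_1,\dots,w_{d+1}\in\mathbb R^m$, and put

$$
\chi(b)=(\operatorname{sign}\langle w_i,b\rangle)_{i\le d+1},\qquad\gamma_0=\frac{\varepsilon}{8(d+1)\sqrt m}.
$$

Call $b_j$ *good* if $|\langle w_i,b_j\rangle|\ge\gamma_0$ for all $i$, and $\chi(b_j)\ne\pm\chi(b_{j'})$ for all $j'\ne j$.

The first condition fails with probability at most $(d+1)\gamma_0\sqrt m=\varepsilon/8$. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. So the second condition fails with probability at most $2J\exp(-d\Delta/\pi)\le\varepsilon/8$. Fix $w_1,\dots,w_{d+1}$ for which at most $\varepsilon J/4$ inputs are not good.

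All reconstruction maps are odd, so we may replace any sample by its negative. We can thus assume that $\chi_{d+1}=1$ on the set $\mathcal B$ of good inputs. Then $u_i=(\chi_i+\chi_{d+1})/2$ defines an injection $u:\mathcal B\to\{0,1\}^d$. Let $g=\iota(u)$, with $q=2$. From the formula for $\iota$,

$$
g=\sum_{i=1}^{d+1}v_i\chi_i\ \text{ on }\mathcal B,\qquad\text{with}\quad\sum_i|v_i|\le\frac{\sqrt d}{4\sqrt2}+1\le2\sqrt d. \tag{4.3}
$$

**Step 2:** We apply Proposition 4.3 twice. By Lemma 4.4, the scalar labels on $\mathcal B$ are a sum of sign functions of $g$, with $V=4d\sqrt J$ and $\gamma=1/(16d)$. Use the proposition with $r=d+1$, $l=1$ and $Z=1$, so that $\delta=96\sqrt5\,d$. It writes these labels at cost at most $Cd^{3/2}\sqrt J\,\Gamma$.

It remains to bound the cost $\Gamma$ of reloading $\delta g$. First erase the buffer. Then regard the buffer and the register together as one register of dimension $d+2$, and use $m$ further coordinates as a new buffer for $b$. This is possible because $m+d+2<n$. By (4.3), we can apply (4.2) with

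$$
f=(\delta g,0),\qquad Z=2\delta,\qquad V=2\sqrt d\,\delta,\qquad\gamma=\gamma_0 .
$$

This gives $\Gamma\le Cn^7\varepsilon^{-2}$. The total cost is at most $Cn^9\varepsilon^{-2}\sqrt J$.

**Step 3:** We bound the outputs on the other inputs. Project onto the register axis, and denote the resulting coordinate by $z$. Rotate the state to $z(2,1,0,\dots,0)/\sqrt5$ and apply $S_{1/\sqrt5}$. Then project onto the line through $(1,-2,0,\dots,0)/\sqrt5$, and rotate this unit vector to $e$. These free operations produce

$$
\tfrac15\big(S_1(2z)-2S_1(z)\big)\,e .
$$

The bracket always lies in $[-1,1]$, and it equals $z$ when $z=\pm1$. By (2.3), multiplying the horizon by $25$ removes the factor $1/5$. The squared error is then $0$ on the good inputs and at most $4$ on the others. Its average is at most $\varepsilon$. ∎

For fixed $\varepsilon$ and $\Delta$, the hypotheses allow $m$ and $n$ to be of order $\log J$. Whenever $n=J^{o(1)}$, the optimal training error for random labels therefore falls from nearly $1$ to nearly $0$ at the horizon $J^{1/2+o(1)}$.

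The next corollary shows that the exponents of Section 3 cannot be improved for all dimensions at once, even with constants that depend arbitrarily on the dimensions.

**Corollary 4.7.** (Optimality of the exponents) *Let $1\le d\le\min\{m-1,n-3\}$.*

1. *There is $c_d>0$ such that $\operatorname{cap}(\tau)\ge c_d\,\tau^{2d/(d+12)}$ for all large $\tau$.*
2. *If Theorem 3.4 holds with $K=\lceil C_{m,n}\varepsilon^{-s}\rceil$ for some $s>0$, then $s\ge4d/(d+12)$.*
3. *Let $q^d\ge2J$. For every estimator $\hat F$ based on $J$ samples, there is a distribution of $(b,y)$ on $\mathbb B\times\mathbb R^n$ such that*

$$
\inf_{F\in\mathcal F_\tau}\mathbb E|F(b)-y|=0,\qquad\mathbb E|\hat F(b)-y|\ge c\sqrt\tau\,d^{-2}q^{-3-d/4}.
$$

*Proof.* By Theorem 4.5, all sign labels on the full grid can be fitted within the horizon $\tau_0=Cd^4q^{6+d/2}$. Choosing the largest $q$ with $\tau_0\le\tau$ proves (1).

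Under the hypothesis of (2), the proofs of Corollary 3.5 and Theorem 3.6(1) give $\operatorname{cap}(\tau)=O(\tau^{s/2}\log\tau)$. Comparing with (1) proves (2).

For (3), put $\rho=\sqrt{\tau/\tau_0}$. Let $b$ be uniform on the embedded grid, and let $y=\rho\sigma(b)e$ with random signs $\sigma(b)$. By (2.3), the infimum is $0$ for every choice of the signs. A test input is absent from the sample with probability at least $1/2$. Its sign is then independent of the sample, so the conditional expected error is at least $\rho$. Hence some choice of the signs has expected error at least $\rho/2$. ∎

When the dimensions allow $q=2$ and $d=\lceil\log_2(2J)\rceil$, the bound in (3) is at least $c\sqrt\tau J^{-1/4}/\log^2(2J)$. In this range, unpenalized training is therefore minimax optimal for the loss $|x-y|$, up to logarithms and the factor $D^{1/4}$. For fixed $d$, the bound is of order $\sqrt\tau J^{-1/4-3/d}$.

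### 4.3. The role of the growth assumption

The assumptions of [2] do not include (B2). We finally show that it cannot simply be dropped.

**Proposition 4.8.** (Superpolynomial capacity for a one-sided penalty) *Let $\mathcal R(x)=\sum_i\max\{-x_i,0\}$, which satisfies (B1). If $m\ge d+1$, $n\ge d+3$ and $\tau\ge Cd^4$, then $\operatorname{cap}(\tau)\ge2^d$.*

*Proof.* Taking $A=0$ and large $\lambda$ shows that the coordinatewise positive part is free. By Lemma 4.1(2), the positive part in any orthonormal basis of $\mathbb R^{d+2}\subset\mathbb R^n$ is free as well.

Take the inputs $b_j=(\iota(u_j),0)$ for all $u_j\in\{0,1\}^d$, with arbitrary signs $\sigma_j$. Put $\chi_j=2u_j-\mathbf 1$, $\beta=(d-1)/(4d)$ and $\delta=d+1+\beta^2\le4d$. In $\mathbb R\times\mathbb R^d\times\mathbb R$, define

$$
X_j=(4d\delta,\ \delta\chi_j,\ 0),\qquad\nu_j=(-\beta,\ \chi_j,\ -\sigma_j).
$$

We have $X_j=Wb_j$ for a matrix with $\|W\|\le Cd^2$. So these states can be loaded at cost $Cd^4$.

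Note that $|\nu_j|^2=\delta$ and $\langle\nu_j,X_i\rangle=\delta(\langle\chi_i,\chi_j\rangle-d+1)$. The latter equals $\delta$ for $i=j$, and is at most $-\delta$ for $i\ne j$. Consider the projection onto the half-space $\{\langle\nu_j,\cdot\rangle\le0\}$. It sends $X_j$ to $X_j-\nu_j$. For $i\ne j$ it fixes both $X_i$ and $X_i-\nu_i$, because $|\langle\nu_i,\nu_j\rangle|\le\delta$.

This projection is free on the states in question. Indeed, the projection of the first coordinate vector $e_1$ onto $\nu_j^\perp$ has squared norm $(d+1)/\delta$. So $\nu_j^\perp$ has an orthonormal basis whose $d+1$ vectors all have inner product $\delta^{-1/2}$ with $e_1$. Every state lies within $2\delta\sqrt d$ of $4d\delta e_1$, and $4d\sqrt\delta\ge2\delta\sqrt d$. Its coordinates along these vectors are therefore nonnegative. Complete the basis by $-\nu_j/|\nu_j|$. On our states, the positive part in this basis agrees with the half-space projection.

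Apply these maps for $j=1,\dots,2^d$. The final state for the input $b_j$ is $X_j-\nu_j$, whose last coordinate is $\sigma_j$. A free projection and rotation give $\sigma_je$. ∎

## 5. Conclusion

For a norm regularizer, the total step length alone controls the capacity of the stable FBS-network and of its deep-layer limit system. The matrices and thresholds need no further bounds, penalties or regularity in depth. For soft-thresholding, the horizon needed to fit $J$ random labels is of order $\sqrt J$, and the corresponding statistical rate is $\sqrt\tau J^{-1/4}$.

These results determine exponents. The polynomial factors in the dimension do not match, and they are too large for the upper bounds to be numerically informative in the experiment of [2]. The constructions use matrices of very large norm, so a fixed bound on $A$ may give a smaller capacity. The exact exponent in each fixed dimension remains open, as does the case of seminorms such as total variation.

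## References

1. X. Lin and C. Wu, Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (I): feed-forward systems, 2025.
2. X. Lin and C. Wu, Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (II): learning problems, arXiv:2605.27133, 2026.
3. K. Gregor and Y. LeCun, Learning fast approximations of sparse coding, *ICML*, 2010.
4. M. Thorpe and Y. van Gennip, Deep limits of residual neural networks, *Res. Math. Sci.* 10, 2023.
5. A. Behboodi, H. Rauhut and E. Schnoor, Compressive sensing and neural networks from a statistical learning perspective, arXiv:2010.15658.
6. E. Schnoor, A. Behboodi and H. Rauhut, Generalization error bounds for iterative recovery algorithms unfolded as neural networks, *Inf. Inference* 12, 2023.
7. A. Shultzman, E. Azar, M. R. D. Rodrigues and Y. C. Eldar, Generalization and estimation error bounds for model-based neural networks, *ICLR*, 2023.
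8. P. L. Bartlett, D. J. Foster and M. Telgarsky, Spectrally-normalized margin bounds for neural networks, *NeurIPS*, 2017.
9. N. Golowich, A. Rakhlin and O. Shamir, Size-independent sample complexity of neural networks, *COLT*, 2018.
10. P. Marion, Generalization bounds for neural ordinary differential equations and deep residual networks, *NeurIPS*, 2023.
11. W. E, C. Ma and L. Wu, The Barron space and the flow-induced function spaces for neural network models, *Constr. Approx.* 55, 2022.
12. C. Esteve, B. Geshkovski, D. Pighin and E. Zuazua, Large-time asymptotics in deep learning, arXiv:2008.02491.
13. D. Ruiz-Balet and E. Zuazua, Neural ODE control for classification, approximation, and transport, *SIAM Rev.* 65, 2023.
14. A. Álvarez-López, A. Hadj Slimane and E. Zuazua, Interplay between depth and width for interpolation in neural ODEs, *Neural Networks* 180, 2024.
15. E. Chouzenoux, C. Della Valle and J.-C. Pesquet, Stability bounds for the unfolded forward-backward algorithm, arXiv:2412.17888.
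16. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, 1980–1981.
17. G. Huang, Y. Sun, Z. Liu, D. Sedra and K. Q. Weinberger, Deep networks with stochastic depth, *ECCV*, 2016.
18. D. P. Bertsekas, Incremental proximal methods for large scale convex optimization, *Math. Program.* 129, 2011.
19. Y. Aharonov and M. Vardi, Meaning of an individual "Feynman path", *Phys. Rev. D* 21, 1980.
20. J. Bruck, Harmonic analysis of polynomial threshold functions, *SIAM J. Discrete Math.* 3, 1990.
21. S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer, Network size and weights size for memorization with two-layers neural networks, *NeurIPS*, 2020.
22. M. Charikar, Similarity estimation techniques from rounding algorithms, *STOC*, 2002.
23. P. Massart, *Concentration Inequalities and Model Selection*, Springer, 2007.

## Appendix A. Background results

**Theorem A.1.** (Deep-layer limit; [1, Thm. 3.2 and Cor. 3.9], in the form used in [2, Section 3]) *Assume (B1). Let $A,\alpha,\lambda$ be essentially bounded, with $\alpha,\lambda\ge0$. For every $(x^0,b)$, the system (2.2) has a unique absolutely continuous solution. If the parameters $A_k,\alpha^{N,k},\lambda^{N,k}$ of (2.1) are the averages of $A,\alpha,\lambda$ over $N$ equal subintervals of length $h_N=T/N$, then $x^N\to x(T)$ as $N\to\infty$.*

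These networks have horizon $\int_0^T\alpha$, and they are stable as soon as $h_N\|\alpha\|_\infty\|A\|_\infty^2\le1$.

**Theorem A.2.** (Varshamov–Gilbert bound; [23, Lemma 4.7]) *There is a subset of $\{\pm1\}^J$ with at least $\exp(J/8)$ elements, any two of which differ in more than $J/4$ coordinates.*

**Theorem A.3.** (Dudley's entropy integral; see [8, Lemma A.5]) *Let $\mathcal V\subset[-1,1]^J$, and let $N(\varepsilon)$ be its covering number in the norm $|v|/\sqrt J$. For random signs $\sigma_j$ and every $a\in(0,1]$,*

$$
\mathbb E\sup_{v\in\mathcal V}\Big|\frac1J\sum_j\sigma_jv_j\Big|\le C\Big(a+\frac1{\sqrt J}\int_a^1\sqrt{\log(2N(\varepsilon))}\,d\varepsilon\Big).
$$
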